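# A Sharp Limit on the Number of Responses in Correlation Regression under Finite Smoothness

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the joint mean and correlation regression model of Tho, Hui and Zou, each of $p$ responses has its own $d$ mean coefficients. Their theory gives the rate $\sqrt{np}$ for the shared correlation parameters, from $n$ clusters, when $p=o(n^{1/2})$. We determine how far this restriction can be relaxed when the known link and variance functions have Hölder smoothness $s\ge1$. For $d\ge2$, under boundedness, nondegeneracy and weak dependence conditions, the rate $\sqrt{np}$ is uniformly attainable for all such functions if and only if

$$p=O(n^{2s-1+4s/d}).$$

The lower bound applies to every estimator. It holds for typical random designs and for suitably chosen small perturbations of the identity link, the logit link or a constant variance function. A new estimator attains the threshold with no logarithmic loss. We also show that a continuously differentiable variance function does not suffice for the original joint estimator, even when $p=o(n^{1/2})$.

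## 1. Introduction

Multivariate studies often record many responses on relatively few clusters, as when hundreds of species are counted at a few dozen sites. Correlation regression is attractive for such data because every response carries information about the same few dependence parameters. Every response also brings its own mean coefficients, and the errors made in estimating them accumulate. It is therefore natural to ask how many responses can be put to full use.

Tho, Hui and Zou (2024), hereafter THZ, combined generalized estimating equations (Liang and Zeger, 1986) with covariance regression (Zou et al., 2017), and stated a $\sqrt{np}$ limit theorem for $p=o(n^{1/2})$. Their mean coefficients are incidental parameters in the sense of Neyman and Scott (1948). For independent strata, plug-in estimators typically need $p=o(n)$, and bias corrections go further (Li et al., 2003; Hahn and Newey, 2004). The closest general results we know are those of Bonhomme et al. (2024), who allow $p=o(n^q)$ in likelihood models by making the estimating equation orthogonal to order $q$. Bonhomme et al. (2026) extend the construction to moment conditions with identically distributed observations. Both constructions need at least $q$ derivatives of the model, and the resulting growth conditions are sufficient conditions.

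In this article, we obtain a necessary and sufficient condition for $s$-smooth models with $d\ge2$, under the regularity conditions in the Appendix. The critical exponent is

$$\kappa=2s-1+4s/d. \tag{1.1}$$

This advances earlier work in three ways. First, the lower bound covers all estimators. For $s=2$ it holds in a Gaussian model satisfying all five conditions of THZ, so those conditions cannot give a uniform $\sqrt{np}$ rate beyond $p\asymp n^{3+8/d}$. Second, the upper bound exceeds the range $p=o(n^s)$ available from orthogonality of order $s$. It allows a fixed design and dependent responses, and needs no likelihood. Third, the exponent depends on the number of covariates, even though that number is fixed.

Several ideas are borrowed. Wang et al. (2008) and Robins et al. (2009) used rough *unknown* regression functions to imitate a variance or a covariance. Here the functions are known, and each response has only $d$ unknown coefficients. Smoothness thresholds for known functionals of a high-dimensional mean appear in Koltchinskii and Zhilova (2021). We estimate polynomials by multiplying independent estimates, as in Robins et al. (2008), Newey and Robins (2018) and Bonhomme et al. (2026). Predicting one observation from disjoint subsamples follows Kline et al. (2020), and Lemma 1 is related to the row reweighting of Cohen et al. (2015).

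Section 2 gives the estimating equations and main results, and Section 3 completes the definition of the estimator. Section 4 examines the estimator of THZ, and Section 5 concludes. The conditions are in the Appendix, and the proofs are in the Supplementary Material that follows it.

## 2. Correlation Regression under Finite Smoothness

We observe independent vectors $Y_i=(Y_{i1},\dots,Y_{ip})^\top$ with fixed covariates $x_i\in\mathbb R^d$, $x_{i1}=1$, for $i=1,\dots,n$. Let $m=g^{-1}$ be the inverse link and $h$ the variance function, and put $v_j(\eta)=h\{m(\eta);\phi_j\}$. The model is

$$E(Y_{ij})=m(x_i^\top\beta_j),\qquad \operatorname{Var}(Y_{ij})=v_j(x_i^\top\beta_j),\qquad \operatorname{Corr}(Y_i)=R(\rho)=I_p+\sum_{k=1}^K\rho_kW_k.$$

The similarity matrices $W_k=(w^{(k)}_{jl})$ are symmetric with zero diagonal. The numbers $d$ and $K$ are fixed, and the dispersions $\phi_j$ are known unless stated otherwise. Write $R(\rho)=(r_{jl})$ and $\Gamma=(p^{-1}\operatorname{tr}W_kW_{k'})_{K\times K}$. Let $e_{ij}$ be $Y_{ij}$ standardized by its true mean and variance.

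### 2.1 Estimating Equations

A pilot sample gives estimates $\tilde\beta_j$, with fitted means $\tilde\mu_{ij}$ and standard deviations $\tilde\sigma_{ij}$. Let $E_*$ denote expectation given the pilot. For the other clusters, set $Z_{ij}=(Y_{ij}-\tilde\mu_{ij})/\tilde\sigma_{ij}$ and $U_{ij}=(Z_{ij},Z_{ij}^2-1)$. Then $E_*U_{ij}=u_{ij}(\beta_j)$, where

$$u_{ij}(\beta)=\left(\frac{m(x_i^\top\beta)-\tilde\mu_{ij}}{\tilde\sigma_{ij}},\ \frac{\{m(x_i^\top\beta)-\tilde\mu_{ij}\}^2+v_j(x_i^\top\beta)}{\tilde\sigma_{ij}^2}-1\right)$$

is a known function. With $u=(u_{ij}(\beta_j),u_{il}(\beta_l))\in\mathbb R^4$,

$$E_*(Z_{ij}Z_{il})=u_1u_3+r_{jl}\{(1+u_2-u_1^2)(1+u_4-u_3^2)\}^{1/2}. \tag{2.1}$$

Let $F^0(u)=u_1u_3$. Let $F^1(u)=1+(u_2+u_4)/2+\cdots$ be the Taylor polynomial at zero, of degree $Q=\lceil\kappa\rceil$, of the square root in (2.1).

The vector $U^{(0)}=(U_{ij},U_{il})$ is unbiased for $u$. Section 3 constructs large sets of clusters $G_j$ and, for $i\in G_j\cap G_l$, predictions $U^{(1)},\dots,U^{(Q)}$ of $u$ from disjoint sets of other clusters. In $F^0$ and $F^1$, replace each nonconstant monomial $u_{c_1}\cdots u_{c_t}$ by

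$$\sum_{q=1}^tU^{(0)}_{c_q}\prod_{1\le q'\le t,\ q'\ne q}U^{(q')}_{c_{q'}}-(t-1)\prod_{q=1}^tU^{(q)}_{c_q}, \tag{2.2}$$

and call the results $\hat F^0_{ijl}$ and $\hat F^1_{ijl}$. The estimator $\hat\rho$ solves the $K$ linear equations

$$\psi_k(\rho)=\frac1{np}\sum_{j,l}\sum_{i\in G_j\cap G_l}w^{(k)}_{jl}\{Z_{ij}Z_{il}-\hat F^0_{ijl}-r_{jl}(\rho)\hat F^1_{ijl}\}=0. \tag{2.3}$$

We set $\hat\rho=0$ if the system is singular. The construction has one tuning parameter $\tau$, which controls the fraction of clusters set aside.

### 2.2 Asymptotic Theory

Define $T_i\in\mathbb R^K$ by

$$T_{ik}=\sum_{j,l}w^{(k)}_{jl}\{e_{ij}e_{il}-r_{jl}(e_{ij}^2+e_{il}^2)/2\}.$$

**Theorem 1.** *Let $s\ge1$ and $d\ge1$. The following hold as $n\to\infty$, uniformly over models satisfying Conditions A–C in the Appendix.*

*(i) If $p=O(n^\kappa)$ and $\tau$ is a small enough constant, then $\hat\rho-\rho=O_P\{(np)^{-1/2}\}$.*

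*(ii) If $p=o(n^\kappa)$ and $\tau\to0$ slowly enough, then*

$$\sqrt{np}\,\Gamma(\hat\rho-\rho)=(np)^{-1/2}\sum_{i=1}^nT_i+o_P(1).$$

*If Condition D also holds, then $\sqrt{np}\,\Sigma^{-1/2}\Gamma(\hat\rho-\rho)\overset{d}{\to}N(0,I_K)$, where $\Sigma=\operatorname{Cov}(T_1)/p$.*

*Both parts remain true with estimated dispersions under Condition B′.*

The exponent has a simple interpretation. The pilot locates $\beta_j$ in a ball of radius about $n^{-1/2}$. We can afford order $n$ linear parameters per response, so we cut this ball into that many cells, of width $n^{-1/2-1/d}$. Taylor expansion within a cell leaves an error $n^{-s/2-s/d}$, and (2.2) makes the bias quadratic in this error. Equating the bias with $(np)^{-1/2}$ gives (1.1).

For the lower bound, take $K=1$. Let $W_1$ be the adjacency matrix of the pairs $(1,2),(3,4),\dots$. Given a function $\omega$, consider three families.

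- **(a)** Gaussian responses with $m(\eta)=\eta+\omega(\eta)$ and $h=1$.
- **(b)** Bernoulli responses with $\operatorname{logit}m(\eta)=\eta+\omega(\eta)$ and $h(\mu)=\mu(1-\mu)$.
- **(c)** Responses of unspecified distribution with $m(\eta)=\eta$ and $h(\mu)=\{1+\omega(\mu)\}^2$.

**Theorem 2.** *Let $s\ge1$ and $d\ge2$. Draw the nonconstant covariate vectors independently from a bounded density on $[-1,1]^{d-1}$. There are positive constants $c,C_0,n_0$ such that, whenever $n\ge n_0$ and $p\ge n^\kappa$, some function $\omega$ has the following property. With probability at least $0.9$, the design is such that, in each of (a)–(c), Conditions A and B hold and*

$$\inf_{\check\rho}\ \sup\ P\left\{|\check\rho-\rho|\ge\frac{c}{\sqrt{np}}\Big(\frac p{n^\kappa}\Big)^{1/(12s+6)}\right\}\ge\frac14 .$$

*The probability is conditional on the design. The supremum is over laws in the family satisfying Condition C, and the estimator $\check\rho$ may use both $\omega$ and the design.*

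The function in Theorem 2 depends on $(n,p)$, but this is not essential. Call the rate $\sqrt{np}$ *attainable* along a sequence $p=p_n\ge2$ if the following holds. For every fixed link and variance function satisfying Condition B, and all sequences of designs and similarity matrices satisfying Condition A, some estimator is $\sqrt{np}$-consistent uniformly over the laws in Condition C.

**Corollary 1.** *Let $s\ge1$ and $d\ge2$, and let the constants in the conditions be sufficiently generous. The rate $\sqrt{np}$ is attainable if and only if $p=O(n^{2s-1+4s/d})$. For $s\ge2$, the same equivalence holds when the models must also satisfy Conditions 1–5 of THZ.*

With $d=4$, as in the numerical work of THZ, the threshold is $n^2$ for $s=1$ and $n^5$ for $s=2$. The lower bound concerns the least favorable functions of a given smoothness. For infinitely differentiable link and variance functions, Theorem 1 allows any fixed power of $n$.

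## 3. Estimation Procedure

Fix a small $\tau>0$, and break all ties by a fixed rule.

*Step 1: pilot.* Choose a set $I_*$ of at most $2\tau n$ clusters with $\sum_{I_*}x_ix_i^\top\succeq\tau n(2C_0)^{-1}I_d$. For large $n$ such a set exists, by sampling each cluster with probability $\tau$ and applying Chebyshev's inequality. Let $Y^c_{ij}$ be $Y_{ij}$ clipped to $[-\sqrt n,\sqrt n]$. Let $\tilde\beta_j$ minimize the norm of

$$\psi^*_j(\beta)=\sum_{i\in I_*}x_i\{Y^c_{ij}-m(x_i^\top\beta)\}$$

over the grid $[-1,1]^d\cap n^{-1}\mathbb Z^d$.

*Step 2: approximating spaces.* For $k=0,1,\dots$, take a maximal subset of

$$\{\beta\in[-1,1]^d:|\beta-\tilde\beta_j|\le2^kn^{-1/2}\}$$

that contains $\tilde\beta_j$ and has pairwise distances above $4^k\tau^{-5}n^{-1/2-1/d}$. Let $\mathcal N_j$ be the union of these subsets. Let $V_j\subset\mathbb R^n$ be spanned by both coordinates of $(\partial^\alpha u_{ij}(\beta))_{i\le n}$, for $\beta\in\mathcal N_j$ and $|\alpha|<s$. Coarsening the mesh away from the pilot avoids a logarithmic loss.

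*Step 3: predictions.* Partition the remaining clusters into $I_0,\dots,I_Q$. Choose sets $G_j\subset I_0$ and matrices $H_{jq}$, $1\le q\le Q$, such that

$$H_{jq}\,y_{I_q}=y_{G_j}\ \text{ for all }y\in V_j,\qquad\|H_{jq}\|^2\le8/\tau,\qquad\text{every row of }H_{jq}\text{ has norm at most }\tau. \tag{3.1}$$

Among all such choices, take one maximizing $\sum_j|G_j|$. Applying $H_{jq}$ to each coordinate of $(U_{ij})_{i\in I_q}$ predicts $u_{ij}(\beta_j)$ for $i\in G_j$. The predictions for $j$ and $l$ together form $U^{(q)}$ in (2.2).

Steps 2 and 3 choose their sets and matrices from the pilot alone. Given the pilot, $U^{(0)},\dots,U^{(Q)}$ are therefore independent.

## 4. An Example for the Joint Estimator

Let $\hat\rho_J=\hat\alpha_1/\hat\alpha_0$ be the estimator of THZ for $K=1$. It comes from a least squares fit of $\alpha_0I_p+\alpha_1W_1$ to the products of Pearson residuals.

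Take $d=1$, the identity link, Gaussian responses and $h(\mu)=1+\max(\mu,0)^s$, where $1<s\le2$. Let $p$ be divisible by four. Half of the responses have $\beta_j=-1$ and are matched in pairs by $W_1$, with $\rho=1/2$. The others have $\beta_j=0$ and are uncorrelated with all other responses.

**Proposition 1.** *This model satisfies Conditions 1–5 of THZ. With $c_s=E\max(Z,0)^s$ for standard normal $Z$,*

$$\hat\rho_J-\rho=\{c_s/4+o(1)\}\,n^{-s/2}+O_P\{(np)^{-1/2}\}.$$

*Hence $\sqrt{np}(\hat\rho_J-\rho)\to\infty$ in probability whenever $p/n^{s-1}\to\infty$.*

The choice $s=5/4$ and $p\asymp n^{1/3}$ shows that Theorem 2 of THZ needs more smoothness of $h$ than their Condition 4 states. The example does not concern the polynomial variance functions used in their numerical work. On the same example, our estimator keeps the rate $\sqrt{np}$ up to $p\asymp n^{13/2}$.

## 5. Conclusion

Under Conditions A–C with $d\ge2$, correlation regression can make full use of order $n^{2s-1+4s/d}$ responses, and in general no more. Beyond that point, small coordinated changes in the mean coefficients of paired responses can imitate a change in their correlation.

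One boundary case remains. THZ assume two continuous derivatives of the inverse link but only one of the variance function. Under our Condition C, family (c) shows that the critical exponent for this combination is exactly $1+4/d$. That construction does not have the independent innovations required by their Condition 1. If independent innovations are imposed as well, we only locate the exponent in $[1+4/d,\,3+8/d]$.

We also do not claim that the power $1/(12s+6)$ in Theorem 2 is optimal. The estimator was designed to reach the threshold, and we have not studied its finite sample behavior.

## Appendix

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and maximum column sum norms. A function has Hölder-$s$ norm at most $C_0$ if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C_0$, and the last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

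**Condition A.** The covariates lie in $[-1,1]$, $n^{-1}\sum_ix_ix_i^\top\succeq C_0^{-1}I_d$, $\|W_k\|_1\le C_0$ and $\Gamma\succeq C_0^{-1}I_K$.

**Condition B.** On $[-d,d]$, the known functions $m$ and $v_j$ have Hölder-$s$ norm at most $C_0$. Moreover $v_j\ge C_0^{-1}$, and $m'\ge C_0^{-1}$ almost everywhere.

**Condition B′.** The function $m$ is as in Condition B, and $v_j=v^{(0)}+\phi_jv^{(1)}$ with unknown $\phi_j\in[C_0^{-1},C_0]$. The known functions $v^{(0)}\ge0$ and $v^{(1)}\ge C_0^{-1}$ have Hölder-$s$ norm at most $C_0$ on $[-d,d]$.

**Condition C.** Each $\beta_j$ lies in $[-1,1]^d$, and $\operatorname{Var}(e_i^\top Ae_i)\le C_0\|A\|_F^2$ for every $i$ and every symmetric matrix $A$.

**Condition D.** We have $e_i=L\varepsilon_i$, where the $\varepsilon_{ij}$ are independent and identically distributed with mean zero, variance one and $E|\varepsilon_{ij}|^{4+\epsilon}\le C_0$ for a fixed $\epsilon>0$. Also $\operatorname{Cov}(T_1)/p\succeq C_0^{-1}I_K$.

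The unit bounds in A and C are a normalization, obtained by rescaling the covariates and the argument of $m$. Up to this rescaling, Conditions 1–5 of THZ imply A and C. Their Condition 5 gives the two eigenvalue bounds, and their Conditions 1 and 2 give the variance bound. For dispersions in a compact set, their Condition 4 gives B with $s=1$, except for the lower bound on $m'$, which the usual links satisfy.

The variance bound in C also holds when $e_i$ consists of independent blocks of bounded size with bounded fourth moments. In particular, it allows correlated discrete responses.

## Supplementary Material

### S1. Proof of Theorem 1

Constants $c,C$ depend only on $s,d,K,C_0$, while $C_\tau$ may also depend on $\tau$. Until the last step, $\tau$ is small and fixed, and $p=O(n^\kappa)$.

**Lemma 1.** *Let $V$ be a space of real vectors indexed by at most $n$ clusters, with $\dim V+1\le\tau^4n$. Assign each cluster independently to $I_q$ with probability $\tau$ for $1\le q\le Q$, and otherwise to $I_0$. Then there are a set $G\subset I_0$ and matrices $H_q$ satisfying (3.1), with $E|I_0\setminus G|\le C\tau n$.*

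*Proof.* It suffices to treat one $q$ and intersect the resulting sets. We use the standard bound

$$E\sup_{A\in\mathcal A}\Big|\sum_{i\in A}\chi_i\Big|\le CB\sqrt{nD}$$

for independent centered $|\chi_i|\le B$ and a class $\mathcal A$ of VC dimension at most $D$, where $D\ge1$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

Take $\chi_i=1_{I_0}(i)-\tau^{-1}(1-Q\tau)1_{I_q}(i)$. The sets $\{i:y_i>1\}$, $y\in V$, have VC dimension at most $\dim V+1$. Thus $\Lambda=\sup_{y\in V}|\sum_i\chi_i1\{|y_i|>1\}|$ satisfies $E\Lambda\le C\tau n$. Since $\min(1,y_i^2)=\int_0^11\{|y_i|/\sqrt t>1\}\,dt$,

$$\sum_{I_0}\min(1,y_i^2)\le\tau^{-1}\sum_{I_q}y_i^2+\Lambda\qquad(y\in V).$$

Write the elements of $V$ as $y_i=a_i^\top z$. Average the last inequality over $z\sim N(0,P)$, with $P\succeq0$, and put $t_i=a_i^\top Pa_i$. A standard normal variable exceeds one in absolute value with probability above $1/4$, so

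$$\sum_{I_0}\min(1,t_i)\le4\tau^{-1}\sum_{I_q}t_i+4\Lambda .$$

Equivalently, for every $P\succeq0$,

$$\max_{\gamma\in[0,1]^{I_0}}\Big[\sum_{I_0}\gamma_i+\operatorname{tr}P\Big(\frac4\tau\sum_{I_q}a_ia_i^\top-\sum_{I_0}\gamma_ia_ia_i^\top\Big)\Big]\ge|I_0|-4\Lambda .$$

The bracket is affine in each argument, and the cube is compact. By the minimax theorem, one $\gamma$ works for all $P$. For this $\gamma$ the matrix in parentheses is positive semidefinite, and $\sum(1-\gamma_i)\le4\Lambda$.

The set $G'=\{i:\gamma_i\ge1/2\}$ therefore omits at most $8\Lambda$ points of $I_0$, and $|y_{G'}|^2\le(8/\tau)|y_{I_q}|^2$ on $V$. So $y_{I_q}\mapsto y_{G'}$ is a well defined linear map. Extend it by zero on the orthogonal complement of its domain. The resulting matrix has squared norm at most $8/\tau$ and rank at most $\tau^4n$, so its squared Frobenius norm is at most $8\tau^3n$. At most $8\tau n$ rows have norm above $\tau$, and we delete them. ∎

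*Preliminaries.* Put $\bar w_{jl}=\sum_k|w^{(k)}_{jl}|$, which has bounded row sums. Since $|r_{jl}|\le1$, we have $\rho^\top\Gamma\rho=p^{-1}\sum_{j\ne l}r_{jl}^2\le C|\rho|$. Hence $|\rho|\le C$ and $\|R(\rho)\|\le C$. With Condition C, this gives

$$\operatorname{Var}(a^\top e_i+e_i^\top Ae_i)\le C(|a|^2+\|A\|_F^2). \tag{S1}$$

*The pilot.* Clipping changes each mean by at most $C/\sqrt n$. Bernstein's inequality then gives $P\{|\psi_j^*(\beta_j)|>t\sqrt n\}\le Ce^{-ct}$. By the lower bound on $m'$,

$$(\beta-\beta_j)^\top\{\psi^*_j(\beta_j)-\psi^*_j(\beta)\}\ge c\tau n|\beta-\beta_j|^2 .$$

Comparison with the grid point nearest $\beta_j$ gives $|\psi^*_j(\tilde\beta_j)|\le|\psi_j^*(\beta_j)|+C$. Consequently every fixed moment of $D_j=1+\sqrt n|\tilde\beta_j-\beta_j|$ is bounded uniformly in $n$ and $j$. As $p$ is at most polynomial in $n$, the event

$$\mathcal G=\{\max_jD_j\le n^{1/(4sd)}\}$$

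has probability tending to one. On $\mathcal G$ we have $|u_{ij}(\beta_j)|\le CD_j/\sqrt n=o(1)$ uniformly.

*Approximation.* At level $k$ of Step 2, the chosen set is either $\{\tilde\beta_j\}$ or, by a volume bound, has at most $(3\cdot2^{-k}\tau^5)^dn$ points. Thus $\dim V_j+1\le C(1+\tau^5n)\le\tau^4n$ for small $\tau$ and large $n$. Apply Lemma 1 to all $j$ with the same random partition. Averaging shows that the choice in Step 3 satisfies

$$\sum_j(n-|G_j|)\le C\tau np. \tag{S2}$$

The least $k$ with $2^k\ge D_j$ supplies a point of $\mathcal N_j$ within $C_\tau D_j^2n^{-1/2-1/d}$ of $\beta_j$. The functions $u_{ij}$ have bounded Hölder-$s$ norms. By Taylor expansion at that point, each coordinate of $(u_{ij}(\beta_j))_i$ is within $C_\tau D_j^{2s}n^{-s/2-s/d}$ of $V_j$ in the supremum norm.

Let $\Delta^{(q)}_{ij}$ be the conditional bias of the $q$th prediction of $u_{ij}(\beta_j)$. By (3.1),

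$$\frac1n\sum_{i\in G_j}|\Delta_{ij}^{(q)}|^2\le C_\tau D_j^{4s}n^{-(\kappa+1)/2}. \tag{S3}$$

In particular, $|\Delta^{(q)}_{ij}|^2\le C_\tau n^{-1/d}$ on $\mathcal G$.

*Bias.* By independence, the conditional mean of (2.2) is obtained by substituting $u$ for $U^{(0)}$ and $u+\Delta^{(q)}$ for $U^{(q)}$. The terms free of $\Delta$ sum to $u_{c_1}\cdots u_{c_t}$. Each term linear in $\Delta$ occurs $t-1$ times with each sign, and so cancels. On $\mathcal G$, the remaining terms are $O(\sum_q|\Delta^{(q)}|^2)$.

The Taylor error in $F^1$ is $O(|u|^{Q+1})$, and $Q\ge\kappa$. Combining (2.1), (S3) and the moments of $D_j$ gives

$$E\{1_{\mathcal G}|E_*\psi(\rho)|\}\le C_\tau n^{-(\kappa+1)/2}. \tag{S4}$$

*Variance.* Work conditionally on a pilot in $\mathcal G$. For an array $X$ indexed by the triples in (2.3), let $\mathcal V(X)$ be the least constant such that

$$\operatorname{Var}_*\Big(\sum\bar w_{jl}c_{ijl}X_{ijl}\Big)\le\mathcal V(X)\sum\bar w_{jl}c_{ijl}^2$$

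for all coefficients $c_{ijl}$.

By Cauchy–Schwarz, $(\sum_l\bar w_{jl}c_{ijl})^2\le C\sum_l\bar w_{jl}c_{ijl}^2$. With (S1), this shows that $\mathcal V\le C$ for the arrays $e_{ij}$, $e_{ij}^2$ and $e_{ij}e_{il}$, and hence for each coordinate of $U^{(0)}$. Applying $H_{jq}^\top$ to the coefficient vector of response $j$ shows likewise that $\mathcal V(U^{(q)}_c)\le C/\tau$ for $q\ge1$. The row bound in (3.1) gives $E_*(U^{(q)}_c)^2\le C\tau^2+o(1)$ for $q\ge1$. Every $U^{(q)}_c$, $q\ge0$, has conditional mean $o(1)$.

For independent arrays $X$ and $X'$, their centered entrywise product is

$$(X-E_*X)X'+(E_*X)(X'-E_*X').$$

The two terms are uncorrelated. Conditioning on $X'$ in the first gives

$$\mathcal V(XX')\le\mathcal V(X)\max E_*(X'^2)+\max(E_*X)^2\,\mathcal V(X').$$

By induction, every product in (2.2) with at least two factors has $\mathcal V\le C\tau+o(1)$.

Once these products are removed, the expression in braces in (2.3) is $Z_{ij}Z_{il}-r_{jl}(Z_{ij}^2+Z_{il}^2)/2$. We have $Z_{ij}=o(1)+\{1+o(1)\}e_{ij}$, with coefficients fixed by the pilot. Replacing $Z$ by $e$ therefore changes the centered sum by a term of variance $o(np)$.

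By (S1) and (S2), restoring the omitted triples adds a centered term of variance at most $C\tau np$. For $i\in I_*$ this bound is applied unconditionally. Together with (S4), we obtain

$$E\Big\{1_{\mathcal G}\Big|\sqrt{np}\,\psi(\rho)-(np)^{-1/2}\sum_iT_i\Big|\Big\}\le C\sqrt\tau+C_\tau(p/n^\kappa)^{1/2}+o(1). \tag{S5}$$

*Completion.* Write $\hat\Gamma=-\partial\psi/\partial\rho^\top$, so that $\hat\Gamma(\hat\rho-\rho)=\psi(\rho)$ when $\hat\Gamma$ is invertible. On $\mathcal G$, we have $E_*\hat F^1_{ijl}=1+o(1)$ and $\mathcal V(\hat F^1)\le C_\tau$. With (S2), this yields $\|\hat\Gamma-\Gamma\|\le C\tau+o_P(1)$.

Also $T_{ik}=e_i^\top A_ke_i$, where $A_k=W_k-\operatorname{diag}\{W_kR(\rho)\}$. This quadratic form has mean zero, and $\|A_k\|_F^2\le Cp$. Hence $(np)^{-1/2}\sum_iT_i=O_P(1)$, and (S5) proves (i). If $p=o(n^\kappa)$, a diagonal choice of $\tau\to0$ gives the expansion in (ii).

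For independent standardized variables with bounded moments of order $2t$, $t\ge2$, one has $E|\varepsilon^\top A\varepsilon-\operatorname{tr}A|^t\le C\|A\|_F^t$ (Bai and Silverstein, 2010, Lemma B.26). Under Condition D, this bounds $E|T_i/\sqrt p|^{2+\epsilon/2}$. Lyapunov's theorem gives the normal limit.

*Unknown dispersions.* Under Condition B′, choose $\tilde\phi_j$ on a grid of mesh $1/n$ in $[C_0^{-1},C_0]$ to minimize

$$\Big|\sum_{i\in I_*}\big\{\min(Y_{ij}^2,\sqrt n)-\tilde\mu_{ij}^2-(v^{(0)}+\phi v^{(1)})(x_i^\top\tilde\beta_j)\big\}\Big| ,$$

and use it in $\tilde\sigma_{ij}$. Since $EY_{ij}^4\le C$, the pilot argument bounds all moments of $\sqrt n|\tilde\phi_j-\phi_j|$. Add this quantity to $D_j$.

The function $u_{ij}$ is affine in the true dispersion. Let $V_j$ contain the vectors of Step 2 for both endpoints of the dispersion interval. This at most doubles its dimension and preserves (S3). The rest of the proof is unchanged. ∎

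### S2. Proof of Theorem 2

Constants now depend only on $s$, $d$ and the covariate density. For a bounded Hilbert-valued function $F_z$ of $z\in[0,1]^d$, define

$$\|F\|_{(4)}=\Big\|\int F_z\otimes F_z\,dz\Big\|^{1/2}=\Big(\iint\langle F_z,F_{z'}\rangle^2\,dz\,dz'\Big)^{1/4}.$$

This is the Schatten 4-norm of the operator $y\mapsto\langle F_\cdot,y\rangle$. It therefore satisfies the triangle inequality, and $\|\Pi F\|_{(4)}\le\|\Pi\|\,\|F\|_{(4)}$ for bounded linear $\Pi$. It is at most $\sup_z\|F_z\|$, with equality for constant $F$. Cauchy–Schwarz gives

$$\|F\otimes F'\|_{(4)}\le\|F\|_{(4)}\sup_z\|F'_z\|,\qquad\Big\|\int F_z\otimes F'_z\,dz\Big\|\le\|F\|_{(4)}\|F'\|_{(4)}. \tag{S6}$$

**Lemma 2.** *Let $P=\bigotimes_iP_i$ be a product probability measure, and let $\mathcal H\subset L^2(P)$ consist of the sums $a=\sum_ia_i(y_i)$ with centered terms. Put $\mathcal E(a)=\prod_i(1+a_i)$ and $\mathcal R(a)=\mathcal E(a)-1-a$. Each derivative of $\mathcal E$ is bounded on the unit ball of $\mathcal H$, uniformly in $n$. If $\|a_z\|,\|a'_z\|\le\epsilon\le1$ for all $z$, then*

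$$\|\mathcal R(a)-\mathcal R(a')\|_{(4)}\le C\epsilon\|a-a'\|_{(4)}.$$

*Proof.* Define $\Pi_k:\mathcal H^{\otimes k}\to L^2(P)$ by

$$\Pi_k(a^1\otimes\cdots\otimes a^k)=\sum_{i_1,\dots,i_k\text{ distinct}}a^1_{i_1}\cdots a^k_{i_k}.$$

Terms with different index sets are orthogonal, and each set has $k!$ orderings. Hence $\|\Pi_k\|\le\sqrt{k!}$. The expansion $\mathcal E(a)=\sum_k\Pi_k(a^{\otimes k})/k!$ proves the first claim.

For the second, telescope $a^{\otimes k}-a'^{\otimes k}$ and use (S6). This gives the factor $\sum_{k\ge2}k\epsilon^{k-1}/\sqrt{k!}\le C\epsilon$. ∎

*Step 1: the perturbation.* For a small $\delta>0$, chosen at the end, set

$$M=\lceil n^{1/d}/\delta\rceil,\qquad\lambda=\delta^2n^{-1/2},\qquad b=\delta(\lambda/M)^s .$$

Then $b\le\lambda$, and $\lambda M\le2\delta$ because $d\ge2$.

There are signs $\epsilon_k=\pm1$ with $\sup_t|\sum_{k=M}^{2M-1}\epsilon_ke^{2\pi\mathrm ikt}|\le5\sqrt M$ (the Rudin–Shapiro signs; Rudin, 1959). Define

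$$\Phi(t)=M^{-1/2}\sum_{k=M}^{2M-1}\epsilon_k\cos(2\pi kt),\qquad\omega(\eta)=b\,\Phi(\eta/\lambda).$$

Bernstein's inequality for trigonometric polynomials gives

$$\sup|\omega^{(k)}|\le C_kb(M/\lambda)^k\qquad(k\ge0). \tag{S7}$$

So the Hölder-$s$ norm of $\omega$ and $\sup|\omega'|$ are at most $C\delta$. Condition B holds in all three families.

For $z\in[0,2]^d$, let $\beta(z)=\lambda(z_1,z_2+2M,z_3,\dots,z_d)^\top$. Put $\eta_i(z)=x_i^\top\beta(z)$ and $\xi_i(z)=\Phi\{\eta_i(z)/\lambda\}$. Both $\beta(z)$ and $\eta_i(z)$ are $O(\delta)$.

*Step 2: near orthogonality.* Define a difference in the intercept direction by

$$\nabla F(z)=\tfrac12\{F(z)-F(z_1+1/(3M),z_2,\dots,z_d)\},$$

and let $N=\lceil2+3s+sd/2\rceil$. For $q\in\{0,N\}$, let $J^{(q)}$ be the Gram matrix of $\nabla^q\xi_1,\dots,\nabla^q\xi_n$ in $L^2([0,1]^d)$. By periodicity, it is unchanged by shifts of $z_1$.

Write $\tilde x_i$ for the nonconstant part of $x_i$. Integrating first over $z_1$ removes all products of different frequencies, and gives

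$$J^{(q)}_{ii'}=\int_{\mathbb R^{d-1}}\cos\{2\pi(\tilde x_i-\tilde x_{i'})^\top y\}\,\varrho(y)\,dy,\qquad\varrho=\frac1{2M}\sum_{k=M}^{2M-1}\sin^{2q}\Big(\frac{\pi k}{3M}\Big)\varrho_k .$$

Here $\varrho_k$ is the uniform density on $[2Mk,2Mk+k]\times[0,k]^{d-2}$. These cubes are disjoint, so $\int\varrho^2\le M^{-d}$.

For $i\ne i'$, the difference $\tilde x_i-\tilde x_{i'}$ has a bounded density. Plancherel's theorem therefore gives $E(J^{(q)}_{ii'})^2\le CM^{-d}\le C\delta^2/n$. The diagonal entries of $J^{(0)}$ equal $1/2$. Those of $J^{(N)}$ equal a common value $\gamma\in[(3/4)^N/2,\,1/2]$.

By Markov's inequality and the law of large numbers, for large $n$ the design has probability at least $0.9$ of satisfying Condition A together with

$$\|J^{(0)}\|_F\le C\sqrt n,\qquad\|J^{(N)}-\gamma I_n\|_F\le C\delta\sqrt n. \tag{S8}$$

Fix such a design.

*Step 3: the response distributions.* We define a density $f(y;\eta,t)$ for one response, to be used with $t=\omega(\eta)$. We also define a density $f^\theta$ for a pair, with marginals $f=f(\cdot;\eta,t)$ and $\bar f=f(\cdot;\bar\eta,\bar t)$, such that $f^0=f\otimes\bar f$. Different pairs and different clusters are independent.

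In (a), $f$ is the $N(\eta+t,1)$ density, and $f^\theta$ is bivariate normal with $\rho=\theta$.

In (b), $f$ is Bernoulli with logit $\eta+t$. We take $f^\theta=f\bar f\,(1+\theta e\bar e/4)$, where $e$ and $\bar e$ are the standardized responses. Thus $\rho=\theta/4$.

In (c), each pair in each cluster shares an independent fair sign $\zeta$. Let $\varphi_\zeta$ be the conditional density of $(\zeta+\varepsilon)/\sqrt2$, where $\varepsilon$ is a Student $t_5$ variable scaled to unit variance. The function $S_\zeta(e)=-1-e\varphi_\zeta'(e)/\varphi_\zeta(e)$ is bounded. Integration by parts gives $\int S_\zeta\varphi_\zeta=0$ and $\int eS_\zeta\varphi_\zeta=\zeta/\sqrt2$. Given $\zeta$, let the errors have density

$$\varphi_\zeta(e)\varphi_\zeta(\bar e)\{1+\theta S_\zeta(e)S_\zeta(\bar e)\},$$

and let the responses be $\eta+(1+t)e$ and $\bar\eta+(1+\bar t)\bar e$. Unconditionally, the errors have mean zero, variance one and correlation $\rho=(1+\theta)/2$. We reveal the signs to the estimator, which can only help it. All calculations in (c) are conditional on the signs and uniform in them.

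For small $\theta$, these laws satisfy Condition C. At $\theta=t=\bar t=0$ and $\eta=\bar\eta=O(\delta)$, differentiation gives

$$\partial_\theta f^\theta=\{1+O(\delta)\}\,\partial_tf\otimes\partial_tf. \tag{S9}$$

The scalar factor equals one in (a) and (c). In (b) it equals $\{4\mu(1-\mu)\}^{-1}$, where $\operatorname{logit}\mu=\eta$.

As reference law for a response, take the law with coefficient $\beta(0)$. Its density in cluster $i$ is $f_i=f\{\cdot;\eta_i(0),b\xi_i(0)\}$. For a pair, take two independent copies. All norms below are $L^2$ norms under these laws. Put

$$\ell_i(u,t)=f\{\cdot;\eta_i(0)+u,t\}/f_i,\qquad S_i=\partial_t\ell_i(0,0),\qquad\mathsf S=\sum_iS_i\otimes S_i .$$

The ratios $\ell_i$ and $f^\theta/(f_i\otimes f_i)$ are smooth $L^2$-valued functions of their parameters near the reference point. Their derivatives of each order are uniformly bounded. In (a) this follows from Gaussian integration, and in (b) and (c) the derivatives are bounded pointwise. The $S_i$ are centered, mutually orthogonal and bounded in norm.

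*Step 4: mean coefficients imitate correlation.* Let $L_z$ be the likelihood ratio of all $n$ observations of a response with coefficient $\beta(z)$. We claim that

$$\Big\|\int\nabla^NL_z\otimes\nabla^NL_z\,dz-\gamma b^2\mathsf S\Big\|\le C\delta\sqrt n\,b^2. \tag{S10}$$

Set

$$a_z=\sum_i[\ell_i\{\lambda x_i^\top z,b\xi_i(z)\}-1],\qquad a^0_z=\sum_i[\ell_i(\lambda x_i^\top z,0)-1].$$

Then $L_z=\mathcal E(a_z)$. By orthogonality across clusters, both sums have norm at most $C\sqrt n\lambda\le C\delta$. Taylor expansion gives

$$\Big\|a_z-a_z^0-b\sum_i\xi_i(z)S_i\Big\|\le C\sqrt n\,\lambda b\le C\delta b .$$

By (S8), $\|\sum_i\xi_iS_i\|_{(4)}\le Cn^{1/4}$, so $\|a-a^0\|_{(4)}\le Cn^{1/4}b$. Lemma 2 now yields

$$\Big\|L-\mathcal E(a^0)-b\sum_i\xi_iS_i\Big\|_{(4)}\le C\delta n^{1/4}b .$$

The same bound holds after each shift of $z_1$ occurring in $\nabla^N$.

The first $N$ derivatives of $a^0_z$ in $z_1$ have norm at most $C\delta$. By Lemma 2 and the chain rule, the $N$th derivative of $\mathcal E(a_z^0)$ is bounded. Hence

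$$\|\nabla^N\mathcal E(a^0_z)\|\le CM^{-N}\le C\delta b .$$

The last inequality uses $M\ge1/\delta$, $M^d\ge n$ and the choice of $N$. Therefore

$$\nabla^NL_z=b\sum_i\nabla^N\xi_i(z)S_i+B_z,\qquad\|B\|_{(4)}\le C\delta n^{1/4}b .$$

By (S6) and (S8), the integral in (S10) is within $C\delta\sqrt n\,b^2$ of $b^2\sum_{i,i'}J^{(N)}_{ii'}S_i\otimes S_{i'}$. The second bound in (S8) then proves (S10).

*Step 5: two priors.* The coefficients of $\nabla^N\otimes\nabla^N$ sum to zero, and their absolute values sum to one. Hence there are probability measures $\nu_+$ and $\nu_-$ on pairs $(z,\bar z)$ such that

$$\int\nabla^NL_z\otimes\nabla^NL_z\,dz=\frac12\int L_z\otimes L_{\bar z}\,d(\nu_+-\nu_-).$$

Give each pair of responses the coefficients $\{\beta(z),\beta(\bar z)\}$, independently across pairs, under one of two hypotheses.

- Under hypothesis 0, take $\theta=0$. With probability $1/2$ take $z=\bar z=0$, and otherwise draw $(z,\bar z)$ from $\nu_+$.
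- Under hypothesis 1, take $\theta=\gamma b^2$, and use $\nu_-$ in place of $\nu_+$.

If $p$ is odd, the last response has the reference law under both hypotheses.

Let $L^\theta_{z,\bar z}$ be the likelihood ratio of one pair. By (S9) and Taylor expansion, introducing $\theta$ changes its $i$th factor by $\theta S_i\otimes S_i$, up to a centered error of norm $O(\delta\theta)$. Apply Lemma 2 to the pair, with constant functions. Uniformly in $(z,\bar z)$,

$$\|L^\theta_{z,\bar z}-L_z\otimes L_{\bar z}-\theta\mathsf S\|\le C\delta\sqrt n\,\theta .$$

Let $q_0$ and $q_1$ be the mixture densities of one pair relative to the reference law. Then

$$q_1-q_0=\gamma b^2\mathsf S-\int\nabla^NL_z\otimes\nabla^NL_z\,dz+O(\delta\sqrt n\,b^2).$$

By (S10), $\|q_1-q_0\|\le C\delta\sqrt n\,b^2$. Since $L_0=1$, we have $q_0\ge1/2$. Also $b\asymp\delta^{1+3s}n^{-s/2-s/d}$. It follows that

$$\chi^2(q_1,q_0)\le2\|q_1-q_0\|^2\le C\delta^2nb^4\le C\delta^{12s+6}n^{-\kappa}.$$

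Choose $\delta=c_1(n^\kappa/p)^{1/(12s+6)}$ with $c_1$ small. The chi-squared divergence for all the data is then at most $\exp\{p\chi^2(q_1,q_0)\}-1\le1$. So the total variation distance is at most $1/2$.

The two values of $\rho$ differ by at least

$$\gamma b^2/4\ge c\,(np)^{-1/2}(p/n^\kappa)^{1/(12s+6)}.$$

Any estimator defines a test by choosing the nearer value. Under one of the two mixtures, it must therefore err by at least half this gap with probability at least $1/4$. The supremum over the laws in that mixture is at least as large. ∎

### S3. Proofs of Corollary 1 and Proposition 1

*The conditions of THZ.* Both proofs use Gaussian models of the following kind. The matrix $W_1$ matches at least half of the responses in pairs, $|\rho|\le1/2$, Conditions A–C hold, $m\in C^2$, $h\in C^1$, $h\ge1$, and $h'$ vanishes at the true means. Conditions 1–4 of THZ are immediate for such a model.

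Their Condition 5 concerns the normalized expected Jacobian and the normalized covariance of their estimating equations. The mixed mean–correlation blocks of the Jacobian vanish because $h'=0$. Those of the covariance vanish because odd Gaussian moments are zero. Both matrices are thus block diagonal, with blocks of size at most $2d$. By Conditions A and B, the singular values of the blocks are bounded above and away from zero. This gives their Condition 5.

*Proof of Corollary 1.* Sufficiency is Theorem 1(i). Suppose that $p/n^\kappa$ is unbounded. Choose a subsequence along which the values of $\delta$ in S2 satisfy $\delta_{k+1}\le\delta_k/4$, with $\delta_1$ small.

The $k$th construction uses only linear predictors in an interval $[-C_1\delta_k,C_1\delta_k]$. Multiply its perturbation by a smooth cutoff that equals one there and vanishes outside $[-2C_1\delta_k,2C_1\delta_k]$. The cutoff varies on the scale $\delta_k\ge\lambda/M$, so (S7) persists.

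Translate the result by $4C_1\delta_k$, and add the same amount to all intercepts. The linear predictors remain $O(\delta_k)$, so the proof in S2 still applies.

The translated functions have disjoint supports, contained in $[2C_1\delta_k,6C_1\delta_k]$. Their sum $\omega$ has Hölder-$s$ norm at most $C\sum_k\delta_k$. By (S7), it has $\lfloor s\rfloor$ continuous derivatives, including when $s$ is an integer. For this single function, and designs chosen as in S2, the bound of Theorem 2 holds along the whole subsequence. Hence the rate $\sqrt{np}$ is not attainable. For $s\ge2$, the laws used in family (a) satisfy the conditions of THZ, as verified above. ∎

*Proof of Proposition 1.* The conditions of THZ hold because $h'(-1)=h'(0)=0$. With only an intercept, their mean equation has the unique solution $\hat\beta_j=\bar Y_j$.

Put $\hat\sigma_{jl}=n^{-1}\sum_i(Y_{ij}-\bar Y_j)(Y_{il}-\bar Y_l)$. Their correlation equation gives

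$$\hat\alpha_0=\frac1p\sum_j\frac{\hat\sigma_{jj}}{h(\bar Y_j)},\qquad\hat\alpha_1=\frac4p\sum_{\text{pairs }\{j,l\}}\frac{\hat\sigma_{jl}}{\{h(\bar Y_j)h(\bar Y_l)\}^{1/2}} .$$

Gaussian sample means and sample covariances are independent. If $\beta_j=-1$, then $h(\bar Y_j)=1$ except with probability at most $e^{-n/2}$. If $\beta_j=0$, then $E\{1/h(\bar Y_j)\}=1-c_sn^{-s/2}+O(n^{-s})$. Thus

$$E\hat\alpha_0=(1-n^{-1})\{1-\tfrac12c_sn^{-s/2}+O(n^{-s})\},\qquad E\hat\alpha_1=\tfrac12(1-n^{-1})+O(e^{-n/2}).$$

Each summand has variance $O(1/n)$, and summands from different blocks are independent. Both estimators therefore have variance $O\{1/(np)\}$. Taking their ratio proves the result. ∎
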